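# The Eirola–Nevanlinna Method Has Stability Limit 9 on Hermitian Positive Definite Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlike GMRES, the rank-one update method of Eirola and Nevanlinna (EN) for $Ax=b$ depends on the scaling of the initial approximate inverse $H_0$. Vuik and Van der Vorst saw its residuals grow by many orders of magnitude when $H_0$ is too large, and they left open which scalings are safe. We determine the limit for Hermitian positive definite $AH_0$, in exact arithmetic. If the spectrum lies in $(0,\beta]$ with $\beta<9$, then the $k$th EN residual is at most $C$ times the GMRES residual of step $\lfloor\varepsilon k\rfloor$ for the same system, where $C$ and $\varepsilon>0$ depend only on $\beta$. This fails for $\beta=9$. For $\beta>9$ the worst-case residual over all dimensions grows exponentially, at a rate which we find explicitly. The proof also bounds EN for nonsymmetric matrices whose field of values excludes the origin, and it covers Anderson acceleration with a regularly thinned history on such linear systems.

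## INTRODUCTION

This paper concerns the effect of scaling on the EN method (Eirola and Nevanlinna, 1989). Vuik and Van der Vorst (1992) compared this method with GMRES (Saad and Schultz, 1986). They proved that $k$ steps of EN are never better than $2k$ steps of GMRES, and observed that the two are often close. They also found that a badly scaled $H_0$ produces huge intermediate residuals, which destroy the attainable accuracy. They conjectured that good convergence requires the spectral radius of $I-AH_0$ to be below one, and noted that the range of stable scalings is unknown. Their Table 6 shows an abrupt transition. There is no growth when the largest eigenvalue of $AH_0$ is 9. When it is 10, 11, or 15, the residual grows by factors of about $20$, $2\times10^3$, and $10^{12}$.

We show that 9 is a constant of the method. Consider all Hermitian matrices $AH_0$, of any order, with spectrum in $(0,\beta]$. Our main result is that an inequality

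$$\|r_k^{EN}\|\le C\,\|r^G_{\lfloor\varepsilon k\rfloor}\|,\qquad k\ge0,$$

with fixed $C$ and $\varepsilon>0$, holds for all these matrices and all initial residuals if and only if $\beta<9$. So the spectral radius of $I-AH_0$ may be close to 8, and EN still follows GMRES up to constant factors on each individual system. For $\beta>9$ the worst-case growth factor per step is exactly

$$\frac{\big((\beta+3)^{3/2}+(\beta-9)\beta^{1/2}\big)^2}{27(\beta-1)^2}.$$

Eirola and Nevanlinna (1989) proved finite termination in the absence of breakdown, and showed that the singular values of $I-AH_k$ do not increase. Related methods were developed by Van der Vorst and Vuik (1994), Yang and Gallivan (1995), and De Sturler (1996). Field-of-values bounds for GMRES (Eiermann, 1993; Beckermann et al., 2005) rest on its optimality over a Krylov subspace, which EN lacks. The recent bounds of Güttel and Nyman (2026a, 2026b) for flexible GMRES require the inner steps to approximate the inverse of $A$, or of a fixed preconditioner, closely. Here an inner step may amplify the residual almost eightfold. We know of no earlier dimension-independent stability result for EN in this situation.

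The methods are described in Section 1. In Section 2 we attach to each step a linear map that is polynomial in a complex parameter. In Section 3 we use these maps to compare EN with GMRES for nonsymmetric matrices, and we give a condition under which the two methods have the same worst-case convergence factor per matrix-vector product. Section 4 contains the stability limit, together with a short analysis of the scaling invariant variant of Vuik and Van der Vorst.

## 1. THE EN AND GMRES METHODS

Let $B=AH_0\in\mathbb C^{n\times n}$ and $r_0=b-Ax_0$. Norms are Euclidean and arithmetic is exact. We assume throughout that the field of values $W(B)$ does not contain $0$. For real $B$ this means that the symmetric part is definite. The GMRES residuals satisfy

$$\|r_k^G\|=\min\{\|P(B)r_0\|:\ \deg P\le k,\ P(0)=1\}.$$

We treat EN as a member of a family.

DEFINITION 1.1. Fix a real number $m>0$, and put $m_j=\lfloor(j+1)m\rfloor-\lfloor jm\rfloor$ and $s_j(z)=(1-z)^{m_j}$. Let $Q_j$ be the orthogonal projection onto $X_j=\{c_0,\dots,c_{j-1}\}^\perp$, and let $B_j=Q_jB|_{X_j}$. Step $j$ of the method $\mathrm{EN}_m$ is

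$$\xi_j=s_j(B_j)r_j,\qquad c_j=\frac{B_j\xi_j}{\|B_j\xi_j\|},\qquad r_{j+1}=\xi_j-(c_j^*\xi_j)c_j. \tag{1.1}$$

If $\xi_j=0$, the method stops and all later residuals are zero.

For $m=1$ this is the residual recurrence of EN; see the implementation EN2 in Vuik and Van der Vorst (1992, Section 1). Since $W(B_j)\subset W(B)$, each $B_j$ is nonsingular, and $c_j^*\xi_j\ne0$ whenever $\xi_j\ne0$.

The first $k$ steps use $n_k=k+\lfloor mk\rfloor$ products with $B$. By induction, $r_k$ and $c_{k-1}$ are obtained from $r_0$ by polynomials in $B$ of degree at most $n_k$, whose values at the origin are 1 and 0 respectively. Hence

$$\|r_k\|\ge\|r^G_{n_k}\|. \tag{1.2}$$

The family also describes the acceleration method of Anderson (1965). Let $Q$ project onto the orthogonal complement of the stored residual differences. That method forms the least-squares residual $\bar r=Qr$ and then $r^+=(I-B)\bar r$. If $r-r^+$ is not stored, the next least-squares residual is $Q(I-B)\bar r$. If it is stored, the new direction is $Q(r-r^+)=QB\bar r$, and $\bar r$ loses its component in this direction. Thus (1.1) gives the least-squares residuals when one difference in $m+1$ is stored, in a regular pattern, and stored differences are kept. Storing all differences gives GMRES, for every scaling (Walker and Ni, 2011; Potra and Engler, 2013).

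In what follows, $K\subset\mathbb C$ is a compact convex set with more than one point. We write $\mathcal C(K)$ for the class of matrices, of any order, with $W(B)\subset K\setminus\{0\}$. Let $d(z)=\operatorname{dist}(z,K)$. Let $G$ be the Green function of the complement of $K$ with pole at infinity, extended by zero on $K$.

The letters $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on $K$, $m$, and other fixed parameters, but not on the matrix in the class, its order, $r_0$, or a step number. With $R_j(z)=(B_j-z)^{-1}$ we have for $B\in\mathcal C(K)$

$$\|B\|\le C,\qquad \|R_j(z)\|\le 1/d(z),\qquad G(z)^2\le C\,d(z). \tag{1.3}$$

The last inequality is the classical Hölder estimate for the Green function of a continuum.

## 2. A TRANSFER OPERATOR FOR EN

In this section we associate two functions of $z$ with a sequence of steps. One is a matrix polynomial. The other is scalar, analytic outside $K$, and small at infinity. We show that each controls the other, and that the first controls the residual.

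All quantities are defined as long as the residuals involved are nonzero. Put

$$\eta_j=\frac{B_jr_j}{\|B_jr_j\|},\qquad h_j=\frac{\|B_{j+1}r_{j+1}\|}{c_j^*\xi_j}.$$

From (1.1) and $Q_{j+1}B\xi_j=0$ we obtain

$$s_j(B_j)\eta_j=\frac{\|B_j\xi_j\|}{\|B_jr_j\|}\,c_j,\qquad Q_{j+1}Bc_j=-h_j\eta_{j+1}. \tag{2.1}$$

In particular $|h_j|\le\|B\|$. Let $s_j[x,z]$ be the polynomial $(s_j(x)-s_j(z))/(x-z)$. Define $T_j(z):X_j\oplus\mathbb C\to X_{j+1}\oplus\mathbb C$ by

$$T_j(z)(y,\phi)=(Q_{j+1}v,\ h_jc_j^*v),\qquad v=s_j(z)y+\phi\,s_j[B_j,z]\eta_j. \tag{2.2}$$

This map is polynomial in $z$, and $\|T_j(z)\|\le C$ for $G(z)\le1$. We also put

$$D_j(z)(y,\phi)=(B_j-z)y-\phi\eta_j,\qquad e_j(z)=(R_j(z)\eta_j,\ 1).$$

For $z\notin W(B)$ the vector $e_j(z)$ spans the kernel of $D_j(z)$. Identity (2.4) below is an analogue of the collinearity of shifted residuals used by Frommer and Glässner (1998).

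LEMMA 2.1. *For all $z$,*

$$D_{j+1}(z)T_j(z)=s_j(z)\,Q_{j+1}D_j(z). \tag{2.3}$$

*For $z\notin W(B)$,*

$$T_j(z)e_j(z)=f_j(z)e_{j+1}(z),\qquad f_j(z)=h_j\frac{\|B_j\xi_j\|}{\|B_jr_j\|}\,c_j^*R_j(z)c_j. \tag{2.4}$$

*Moreover, $f_j(0)=\|B_{j+1}r_{j+1}\|/\|B_jr_j\|$.*

*Proof.* The vector $v$ in (2.2) satisfies

$$(B_j-z)v=s_j(z)D_j(z)(y,\phi)+\phi\,s_j(B_j)\eta_j.$$

By (2.1) the last term is annihilated by $Q_{j+1}$. Writing $Q_{j+1}v=v-(c_j^*v)c_j$ and using (2.1) again, we get

$$(B_{j+1}-z)Q_{j+1}v=s_j(z)Q_{j+1}D_j(z)(y,\phi)+h_j(c_j^*v)\eta_{j+1}.$$

This is (2.3). It implies that $T_je_j$ is a multiple of $e_{j+1}$. For $(y,\phi)=e_j$ we have $v=R_js_j(B_j)\eta_j$, so the second component gives the formula for $f_j$. The value at $0$ follows from $B_j^{-1}c_j=\xi_j/\|B_j\xi_j\|$. ■

For $l$ consecutive steps we write

$$T_{j,l}=T_{j+l-1}\cdots T_j,\qquad \Phi_{j,l}=f_{j+l-1}\cdots f_j,\qquad S_{j,l}=s_{j+l-1}\cdots s_j,$$

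with empty products equal to the identity. The function $\Phi_{j,l}$ is analytic outside $K$ and is $O(z^{-l})$ at infinity. The polynomial $S_{j,l}$ is a power of $1-z$ whose exponent differs from $ml$ by less than one.

LEMMA 2.2. *If $B\in\mathcal C(K)$ and $0<G(z)\le1$, then*

$$|\Phi_{j,l}|\le C\,G^{-2}\,\|T_{j,l}\|, \tag{2.5}$$

$$\|T_{j,l}\|\le C\,G^{-4}\sum_{i=0}^{l}|S_{j,l-i}|\,|\Phi_{j+l-i,i}|. \tag{2.6}$$

*Proof.* By (1.3) we have $1\le\|e_j\|\le CG^{-2}$. So (2.5) follows from (2.4).

Take a unit vector $(y_0,\phi_0)$ and put $(y_i,\phi_i)=T_{j,i}(y_0,\phi_0)$. Then

$$(y_i,\phi_i)=\phi_ie_{j+i}+(\Delta_i,0),\qquad \Delta_i=R_{j+i}D_{j+i}(y_i,\phi_i).$$

Repeated use of (2.3) gives $\|\Delta_i\|\le CG^{-2}|S_{j,i}|$. Applying $T_{j+i}$, we find

$$\phi_{i+1}=f_{j+i}\phi_i+h_{j+i}s_{j+i}(z)\,c_{j+i}^*\Delta_i.$$

The last term has modulus at most $CG^{-2}|S_{j,i+1}|$. Solving this scalar recurrence shows that $|\phi_l|$ is at most $CG^{-2}$ times the sum in (2.6). The bounds for $e_{j+l}$ and $\Delta_l$ now give (2.6). ■

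LEMMA 2.3. *Let $B\in\mathcal C(K)$ and $r_k\ne0$. Let $q$ be a polynomial with $q(0)=1$ and $\deg q+i\le k$. If $\Gamma$ is a rectifiable Jordan curve with $K$ in its interior, then*

$$\|r_k\|\le\frac{\|r_i^G\|}{2\pi}\int_\Gamma|q(z)|\,\|T_{0,k}(z)\|\,\frac{|dz|}{d(z)}. \tag{2.7}$$

*Proof.* Let $Y(z)$ be the first component of $\|Br_0\|T_{0,k}(z)e_0(z)$. By Lemma 2.1,

$$Y(z)=\|Br_0\|\,\Phi_{0,k}(z)R_k(z)\eta_k.$$

Hence $Y(0)=r_k$ and $Y(z)=O(z^{-k-1})$ at infinity. On the other hand,

$$\|Br_0\|e_0(z)=(r_0,\|Br_0\|)+z\,(R_0(z)r_0,0).$$

So $Y(z)=Z(z)+z\tilde T(z)R_0(z)r_0$, where $Z$ is a vector polynomial with $Z(0)=r_k$, and $\tilde T$ is the block of $T_{0,k}$ that maps $X_0$ to $X_k$.

Write $r_i^G=P(B)r_0$ with $\deg P\le i$ and $P(0)=1$. The function $qPY/z$ is $O(z^{-2})$, so its integral over a large circle is zero. Therefore

$$r_k=-\frac1{2\pi\mathrm i}\oint q(z)\tilde T(z)R_0(z)P(z)r_0\,dz.$$

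Since $R_0(z)(P(z)-P(B))$ is a polynomial in $z$, we may replace $P(z)r_0$ by $r_i^G$. We then deform the circle to $\Gamma$ and take norms. ■

With $q=1$ the lemma gives $\|r_k\|\le C\|r_k^G\|$ on any fixed bounded range of $k$. In the upper bounds for $\mathrm{EN}_m$ below we may therefore assume that $k$ is large.

## 3. EN AND GMRES FOR NONSYMMETRIC MATRICES

We first prove the estimate on which our upper bounds for $\mathrm{EN}_m$ rest. We then apply it to an arbitrary set $K$.

A *weight of degree* $\theta$ is a function

$$w(z)=w_0\prod_{i=1}^N|z-z_i|^{\lambda_i},\qquad w_0>0,\quad\lambda_i>0,\quad\sum_i\lambda_i=\theta,$$

where $N=0$ is allowed. With each weight we associate $u(z)=|1-z|^mw(z)$.

The next proof applies the maximum principle to $T_{j,l}$ inside a level curve of $G$, and to $\Phi_{j,l}$ outside a smaller one. Passing between the two functions costs a power of $l$. The decay of $\Phi_{j,l}$ between the curves more than repays this.

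LEMMA 3.1. *Let $w$ be a weight of degree $\theta<1$. Suppose that for some $p>1$,*

$$\log u(z)\le C\,G(z)^p\qquad\text{whenever }G(z)\le1. \tag{3.1}$$

*Then there is an integer $L$ such that, uniformly for $B\in\mathcal C(K)$,*

$$\|T_{j,l}\|\,w^l\le C\,l^L\qquad\text{for }l\ge1,\ G\le l^{-1/p}, \tag{3.2}$$

$$|\Phi_{j,l}|\,w^l\le C(l+1)^LG^{-2}e^{-\delta lG}\qquad\text{for }l\ge0,\ 0<G\le1. \tag{3.3}$$

*Proof.* Put $a_0=1$. Let $a_l$ be the larger of $a_{l-1}$ and the supremum of $\|T_{j,l}(z)\|w(z)^l$ over all $B\in\mathcal C(K)$, all $r_0$ and $j$, and all $z$ with $G(z)\le l^{-1/p}$. These numbers are finite because the $T_j$ are uniformly bounded. Put $\varepsilon=(1-\theta)/2$.

Let $i\ge1$. For $0<G\le1/i$, (2.5) gives $|\Phi_{j,i}|w^i\le Ca_iG^{-2}$. The function

$$\log|\Phi_{j,i}|+i\log w+2\varepsilon iG$$

is subharmonic outside $K$ and bounded above near infinity. The maximum principle outside the curve $G=1/i$ yields

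$$|\Phi_{j,i}|w^i\le Ca_i\,i^2e^{-2\varepsilon iG}\qquad\text{for }G\ge1/i.$$

Since $i^2e^{-\varepsilon iG}\le CG^{-2}$, the two bounds combine to

$$|\Phi_{j,i}|\,w^i\le Ca_iG^{-2}e^{-\varepsilon iG}\qquad\text{for }0<G\le1. \tag{3.4}$$

This also holds for $i=0$.

Next let $i_0=\lceil1/m\rceil$. On $\{G\le1\}$ we have $|S_{j,i}|w^i\le Cu^{i-i_0}$ for $i\ge i_0$, and $|S_{j,i}|w^i\le C$ for $i<i_0$. By (3.1), therefore, $|S_{j,i}|w^i\le C$ for all $i\le l$ on the curve $G=l^{-1/p}$. On that curve, (2.6) and (3.4) give

$$\|T_{j,l}\|\,w^l\le C\,l^6\sum_{i=0}^la_i\exp(-\varepsilon i\,l^{-1/p}).$$

The same bound holds inside the curve, because $\log\|T_{j,l}\|+l\log w$ is subharmonic in the whole plane.

Fix $\vartheta$ with $1/p<\vartheta<1$ and split the sum at $i=l^\vartheta$. We obtain

$$a_l\le\max\Big\{a_{l-1},\ Cl^7a_{\lfloor l^\vartheta\rfloor}+Cl^7\exp(-\varepsilon l^{\vartheta-1/p})\,a_l\Big\}.$$

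The coefficient of $a_l$ on the right tends to zero. So there is an $l_0\ge2$ such that

$$a_l\le\max\{a_{l-1},\ l^8a_{\lfloor l^\vartheta\rfloor}\}\qquad\text{for }l>l_0.$$

If $L\ge8/(1-\vartheta)$, induction gives $a_l\le a_{l_0}l^L$ for all $l\ge1$. This proves (3.2), and (3.3) follows from (3.4). ■

For a weight with $w(0)=1$ we use the polynomials

$$q_k(z)=\prod_{i=1}^N(1-z/z_i)^{\lceil\lambda_ik\rceil}.$$

They satisfy $q_k(0)=1$ and $\deg q_k\le\theta k+N$, and $|q_k|\le Cw^k$ on $\{G\le1\}$. By (1.3) we can fix $\delta_0>0$ so that the convex sets

$$K_k=\{z:d(z)\le\delta_0k^{-2}\}$$

lie in $\{G\le1/k\}$. Their boundaries have bounded length.

THEOREM 3.2. *Let $w$ be a weight of degree $\theta\le1$ with $w(0)=1$, and let $\tau>\max_K|1-z|^mw(z)$. Then for all $B\in\mathcal C(K)$, $r_0$, and $k$,*

$$\|r_k\|\le C\,\tau^k\,\|r^G_{\lfloor(1-\theta)k\rfloor}\|.$$

*Proof.* Choose $\tau'$ with $\max_Ku<\tau'<\tau$. If $N>0$, decrease the exponents $\lambda_i$ slightly, keeping $w(0)=1$ and $\max_Ku<\tau'$. In either case the resulting weight has degree less than one, and $\deg q_k\le\theta k$ for large $k$, with the original $\theta$.

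The weight $w/\tau'$ satisfies (3.1) with $p=2$, since $u<\tau'$ in a neighborhood of $K$. We apply Lemma 2.3 with $q=q_k$ and $\Gamma=\partial K_k$. By (3.2) the integral is at most $Ck^{L+2}(\tau')^k\le C\tau^k$. ■

Let $\Lambda_k(K)$ be the supremum of $\|r_k\|/\|r_0\|$ over $B\in\mathcal C(K)$ and $r_0\ne0$. Taking $w=|q|^{1/N}$ in the theorem gives

$$\limsup_{k\to\infty}\Lambda_k(K)^{1/k}\le\inf_N\ \min_{\deg q\le N,\ q(0)=1}\ \max_{z\in K}\big(|1-z|^{mN}|q(z)|\big)^{1/N}.$$

This is the bound one would get by doing all the Richardson steps first and GMRES afterwards, although in (1.1) the Richardson steps do not commute with the projections.

Good weights come from measures. For a probability measure $\sigma$ with compact support not containing $0$, put

$$U_\sigma(z)=m\log|1-z|+\int\log|1-z/x|\,d\sigma(x).$$

For each $N$ choose $z_1,\dots,z_N$ in the support, so that the masses $1/(N+1)$ at these points converge weakly to $\sigma$. Let $w_N=\prod_i|1-z/z_i|^{1/(N+1)}$. The principle of descent (Saff and Totik, 1997, Section I.6) gives, for every compact set $F$,

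$$\limsup_{N\to\infty}\ \max_F\ \log\big(|1-z|^mw_N\big)\le\max_FU_\sigma. \tag{3.5}$$

COROLLARY 3.3. *Suppose that $0\notin K$ and that $1$ is an interior point of $K$. Let $\omega_1$ and $\omega_\infty$ be the harmonic measures on $\partial K$ seen from $1$ and from $\infty$. If $m\omega_1\le(m+1)\omega_\infty$, then*

$$\lim_{k\to\infty}\Lambda_k(K)^{1/k}=e^{-(m+1)G(0)}.$$

*Proof.* Take $\sigma=(m+1)\omega_\infty-m\omega_1$. Outside the interior of $K$, the logarithmic integrals $\int\log|z-x|\,d\omega_1$ and $\int\log|z-x|\,d\omega_\infty$ equal $\log|z-1|$ and $G(z)+\text{const}$. Hence $U_\sigma=-(m+1)G(0)$ on $\partial K$. The upper bound follows from (3.5), the maximum principle, and Theorem 3.2.

Let $\omega_0$ be the harmonic measure on $\partial K$ seen from $0$. If $P(0)=1$ and $\deg P\le n_k$, then $\log|P|-n_kG$ is subharmonic outside $K$, including at infinity. So

$$\|P\|_{L^2(\omega_0)}\ge\exp\int\log|P|\,d\omega_0\ge e^{-n_kG(0)}.$$

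Now take diagonal matrices and vectors $r_0$ whose spectral measures approximate $\omega_0$, and use (1.2). ■

The worst-case factor of GMRES on $\mathcal C(K)$ is $e^{-G(0)}$ per step (Eiermann, 1993). So under the condition of the corollary, one step of EN is worth exactly two steps of GMRES in the worst-case asymptotic sense. For a disk with center $z_*$ and radius $R$, the condition for $m=1$ is $|1-z_*|\le R/3$.

## 4. THE STABILITY LIMIT

We now turn to $\mathcal C([0,\beta])$, the class of Hermitian positive definite matrices with largest eigenvalue at most $\beta$. We first define the limit $\beta_m$. We then treat the cases $\beta<\beta_m$ and $\beta\ge\beta_m$, and finally the scaling invariant variant.

### 4.1. *The Growth Factor*

For $\beta>1$ put

$$J=[\alpha,\beta],\qquad\alpha=1+(\beta-1)\Big(\frac m{m+1}\Big)^2.$$

This is the classical interval from the theory of incomplete polynomials (Lorentz, 1977; Saff and Totik, 1997). Define $\zeta=\zeta(z)$, with $|\zeta|<1$ off $J$, by

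$$z=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(\zeta+\frac1\zeta\Big).$$

The points $z=1$ and $z=0$ correspond to $\zeta_1=1/(2m+1)$ and to the number $\zeta_0\in(0,\zeta_1)$ with

$$\zeta_0+\frac1{\zeta_0}=\zeta_1+\frac1{\zeta_1}+\frac{4(m+1)^2}{(2m+1)(\beta-1)}.$$

We define

$$\tau_m(\beta)=\zeta_0^{\,m+1}\Big(\frac{1-\zeta_0\zeta_1}{\zeta_1-\zeta_0}\Big)^m. \tag{4.1}$$

As $\beta$ increases from $1$ to $\infty$, $\zeta_0$ increases from $0$ to $\zeta_1$, and $\tau_m(\beta)$ increases strictly from $0$ to $\infty$. Let $\beta_m$ be the solution of $\tau_m(\beta_m)=1$.

For $m=1$ we have $\tau_1=\zeta_0^2(3-\zeta_0)/(1-3\zeta_0)$ and $\tau_1+1=(1-\zeta_0)^3/(1-3\zeta_0)$. Therefore

$$\frac{(\tau_1+1)^2}{\tau_1}=\frac{(\zeta_0+\zeta_0^{-1}-2)^3}{3(\zeta_0+\zeta_0^{-1})-10}=\frac{4(\beta+3)^3}{27(\beta-1)^2}.$$

Since $(\beta+3)^3-27(\beta-1)^2=\beta(\beta-9)^2$, it follows that

$$\beta_1=9,\qquad\tau_1(\beta)=\frac{\big((\beta+3)^{3/2}+(\beta-9)\beta^{1/2}\big)^2}{27(\beta-1)^2}. \tag{4.2}$$

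For $m=2$ and $\beta=5$ we have $\zeta_0=(7-3\sqrt5)/2$, and substitution in (4.1) shows that $\beta_2=5$.

From here on, $\omega_a$ is the harmonic measure on $J$ seen from $a$. We write $g(z,a)$ for the Green function of the complement of $J$, and $g(z)=g(z,\infty)$. Thus

$$g(z)=-\log|\zeta|,\qquad g(z,1)=\log\Big|\frac{1-\zeta_1\zeta}{\zeta-\zeta_1}\Big|.$$

We use the standard identities (Saff and Totik, 1997, Section II.4)

$$\int\log|z-x|\,d\omega_a(x)=\log|z-a|+g(z,a)-g(a),\qquad\int\log|z-x|\,d\omega_\infty(x)=g(z)+\text{const}, \tag{4.3}$$

where $a\notin J$ is finite.

LEMMA 4.1. *For every $\tau>\tau_m(\beta)$ there are $N$ and $z_1,\dots,z_N\in J$ such that the weight $w=\prod_i|1-z/z_i|^{1/(N+1)}$ satisfies $u<\tau$ on $[1,\beta]$.*

*Proof.* The density of $\omega_1$ with respect to $\omega_\infty$ is a Poisson kernel, bounded by $(1+\zeta_1)/(1-\zeta_1)=(m+1)/m$. So $\sigma=(m+1)\omega_\infty-m\omega_1$ is a probability measure on $J$. Put $\psi(z)=mg(z,1)-(m+1)g(z)$. Then $\psi(0)=\log\tau_m(\beta)$, and (4.3) gives

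$$U_\sigma(z)=\log\tau_m(\beta)-\psi(z).$$

We have $\psi=0$ on $J$. On $(1,\alpha)$ we have $\zeta_1<\zeta<1$ and

$$\zeta\frac{d\psi}{d\zeta}=m+1-\frac{m(1-\zeta_1^2)}{1+\zeta_1^2-\zeta_1(\zeta+\zeta^{-1})}\le m+1-m\,\frac{1+\zeta_1}{1-\zeta_1}=0.$$

Hence $\psi\ge0$ there. So $U_\sigma\le\log\tau_m(\beta)$ on $[1,\beta]$, and (3.5) completes the proof. ■

For this weight, $u$ is a product of positive powers of factors $|1-z/x|$ with $x\ge1$. Consequently $\log u$ is harmonic in the unit disk, and it is strictly concave and decreasing on $[0,1)$. Factor by factor one also checks that

$$u(z)\ge u(|z|)\quad\text{for }|z|\le1,\qquad u(z)\le e^{-\delta|z|}\quad\text{for }|z|\le1,\ |\arg z|\le\pi/4. \tag{4.4}$$

### 4.2. *Below the Limit*

THEOREM 4.2. *Let $0<\beta<\beta_m$; for the EN method this means $\beta<9$. There are $C$ and $\varepsilon>0$, depending only on $m$ and $\beta$, such that*

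$$\|r_k\|\le C\,\|r^G_{\lfloor\varepsilon k\rfloor}\| \tag{4.5}$$

*for every Hermitian $B$ with spectrum in $(0,\beta]$, every $r_0$, and every $k$.*

*Proof.* We may assume that $\beta>1$. Let $K=[0,\beta]$, and take $w$ from Lemma 4.1 with $\tau=1$. Its degree is $\theta=N/(N+1)$.

To avoid losing a power of $k$, we move the maximum of $u$ slightly into the interval. For small $t_0>0$ put

$$\lambda=-\frac{t_0u'(t_0)}{u(t_0)}>0,\qquad\hat w(z)=\frac{w(z)}{u(t_0)}\Big|\frac z{t_0}\Big|^\lambda,\qquad\hat u=|1-z|^m\hat w.$$

Since $\lambda=O(t_0)$, we can fix $t_0<1$ so that $\theta+\lambda<1$, $\hat u<1$ on $[1,\beta]$, and $G\le1$ on the disk $|z|\le t_0$.

On $(0,1)$ the function $\log\hat u$ is strictly concave, and it vanishes together with its derivative at $t_0$. So $\hat u<1$ on $K\setminus\{t_0\}$. Near $t_0$ the function $\log\hat u(x+\mathrm iy)$ is smooth and even in $y$, and $G\ge\delta|y|$. Hence $\log\hat u\le Cy^2\le CG^2$ there. By compactness, $\hat w$ satisfies (3.1) with $p=2$, and Lemma 3.1 applies to it.

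On the circle $|z|=t_0$ we have $\hat u\ge1$ by (4.4). Thus for $z\ne t_0$ on this circle, (3.3) gives

$$|\Phi_{j,i}(z)|\le C\,|1-z|^{mi}(i+1)^LG^{-2}e^{-\delta iG}.$$

On the circle we also have $|S_{0,i}|\le C|1-z|^{mi}$ and $G\ge\delta|z-t_0|$. We insert these bounds in (2.6) and use $\sum_i(i+1)^Le^{-\delta iG}\le CG^{-L-1}$. The result is

$$\big\|(z-t_0)^{L+7}(1-z)^{-mk}\,T_{0,k}(z)\big\|\le C\qquad\text{for }|z|=t_0.$$

The function inside the norm is analytic in the unit disk. So the bound holds for all $|z|\le t_0$.

Fix $t_1\in(0,t_0)$ with $u(t_0)(t_0/t_1)^\lambda<1$. The last bound gives

$$\|T_{0,k}\|\,w^k\le C\,u^k\qquad\text{for }|z|\le t_1. \tag{4.6}$$

For $|z|\ge t_1$ we have $w\le u(t_0)(t_0/t_1)^\lambda\,\hat w$. So (3.2) gives

$$\|T_{0,k}\|\,w^k\le Ck^Le^{-\delta k}\qquad\text{for }z\in K_k,\ |z|\ge t_1. \tag{4.7}$$

Let $\varepsilon=1/(2N+2)$. For large $k$ we have $\deg q_k+\lfloor\varepsilon k\rfloor\le k$. We apply Lemma 2.3 with $q=q_k$, taking for $\Gamma$ the boundary of

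$$\{|z|\le1/k\}\ \cup\ \{|z|\le t_1,\ |\arg z|\le\pi/4\}\ \cup\ K_k.$$

On the arc $|z|=1/k$ we have $u^k\le C$ and $d\ge\delta/k$, so by (4.6) its contribution to (2.7) is bounded. By (4.4) and (4.6), the two rays $\arg z=\pm\pi/4$ contribute at most

$$C\int_{1/k}^\infty e^{-\delta kt}\,\frac{dt}t\le C.$$

The rest of $\Gamma$ consists of two arcs of $|z|=t_1$ and a part of $\partial K_k$ with $|z|\ge t_1$. There $1/d\le Ck^2$, while $\|T_{0,k}\|w^k$ is exponentially small by (4.4), (4.6), and (4.7). Hence the integral in (2.7) is bounded independently of $k$. ■

In particular $\|r_k\|\le C\|r_0\|$. Moreover, every residual bound for GMRES carries over to EN with a constant factor in the number of steps. This includes the $O(\sqrt\kappa)$ bound in terms of the condition number $\kappa$, as well as bounds that exploit clusters, outliers, or a special right-hand side.

The range $\beta<\beta_m$ tolerates some nonsymmetry, at the price of a power of $k$.

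THEOREM 4.3. *Let $0<\beta<\beta_m$. There are positive $\varphi$, $\varepsilon$, $C$, and $M$, depending only on $m$ and $\beta$, such that*

$$\|r_k\|\le C\,k^M\|r^G_{\lfloor\varepsilon k\rfloor}\|,\qquad k\ge1,$$

*whenever $W(B)\subset\{z:0<|z|\le\beta,\ |\arg z|\le\varphi\}$.*

*Proof.* Assume that $\beta>1$, and take $w$ and $\varepsilon$ as in the preceding proof. Let $K$ be the closure of the sector. By (4.4) and continuity, we can choose $\varphi\le\pi/8$ so that $u<1$ on $K\setminus\{0\}$. It suffices to check (3.1) near the origin.

Put $p=2-2\varphi/\pi$. The map $z\mapsto(-z)^{1/p}$ sends the complement of $K$ near $0$ onto a half-disk. There $G$ is positive and harmonic, and it vanishes on the diameter. Hence $G\ge\delta\operatorname{Re}(-z)^{1/p}$ near $0$. For $|\arg z|\ge\pi/4$ this gives $\log u\le C|z|\le CG^p$. For $|\arg z|\le\pi/4$ we have $\log u\le0$.

So Lemma 3.1 applies to $w$. Lemma 2.3 with $q=q_k$ and $\Gamma=\partial K_k$ gives the result with $M=L+2$. ■

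### 4.3. *At and Above the Limit*

We now show that $\tau_m(\beta)$ is the exact growth factor, and that it does not depend on a special example. For this purpose we allow $B$ to be a bounded positive definite operator on a Hilbert space. Definition 1.1 and Lemma 2.1 are then unchanged, for $z$ outside the closure of $W(B)$. The proof of (b) follows the pattern of the step-by-step sum rules for Jacobi matrices (Killip and Simon, 2003).

THEOREM 4.4. *Let $\beta\ge\beta_m$, so that $\tau_m(\beta)\ge1$.*

(a) *For every $\tau>\tau_m(\beta)$ we have $\|r_k\|\le C\tau^k\|r_0\|$ on $\mathcal C([0,\beta])$.*

(b) *Let $\mu$ be a probability measure with compact support in $(0,\beta]$. Suppose that the density $\mu'$ of its absolutely continuous part satisfies $\int_J\log\mu'\,d\omega_0>-\infty$. Let $B$ be multiplication by $x$ on $L^2(\mu)$, and let $r_0=1$. Then there is a $\delta_\mu>0$ such that $\|r_k\|\ge\delta_\mu\tau_m(\beta)^k$ for all $k$.*

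(c) *For every $k$ there are a real diagonal matrix of order $n_k+1$, with spectrum in $J$, and a real $r_0\ne0$ such that $\|r_i\|\ge\delta\,\tau_m(\beta)^i\|r_0\|$ for all $i\le k$. Here $\delta$ is independent of $k$.*

*Consequently $\Lambda_k([0,\beta])^{1/k}\to\tau_m(\beta)$, and no inequality (4.5) holds on $\mathcal C([0,\beta])$.*

*Proof.* (a) The weight of Lemma 4.1 satisfies $u\le1<\tau$ on $[0,1]$ and $u<\tau$ on $[1,\beta]$. Apply Theorem 3.2.

(b) Let the support of $\mu$ lie in $[a,\beta]$ with $0<a\le\alpha$. The vectors $r_j$ and $\xi_j$ are nonzero polynomials and the support is infinite, so the method does not stop. Since $h_j>0$, (2.4) shows that

$$f_j(z)=\int\frac{d\nu(x)}{x-z}$$

for a nonzero positive measure $\nu$ on $[a,\beta]$, depending on $j$. Such a function has finite boundary values almost everywhere.

We first find these boundary values. Let $\mu_j$ be the spectral measure of $B_j$ for the unit vector $\eta_j$. By Fatou's theorem, $y\|R_j(x+\mathrm iy)\eta_j\|^2\to\pi\mu_j'(x)$ as $y\downarrow0$, for almost every $x$. The first component of (2.4) reads

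$$f_jR_{j+1}\eta_{j+1}=s_j(z)R_j\eta_j+s_j[B_j,z]\eta_j-(f_j/h_j)c_j.$$

For almost every $x$ the last two terms stay bounded as $y\downarrow0$. Hence $|f_j|^2\mu_{j+1}'=|s_j|^2\mu_j'$, and so

$$|\Phi_{0,k}(x)|^2\mu_k'(x)=|1-x|^{2\lfloor mk\rfloor}\mu_0'(x)\quad\text{a.e.} \tag{4.8}$$

Here $\mu_0'=x^2\mu'/\|Br_0\|^2$.

Next we claim that

$$\log f_j(0)\ge\int_J\log|f_j|\,d\omega_0-g(0). \tag{4.9}$$

The function

$$(\beta-z)f_j(z)=\nu(\mathbb R)+\int\frac{\beta-x}{x-z}\,d\nu(x)$$

has nonnegative imaginary part in the upper half-plane. It is positive on $\mathbb R\setminus[a,\beta]$ and at infinity. Its argument in the upper half-plane thus lies in $[0,\pi]$, and the Herglotz representation of its logarithm is

$$\log\big((\beta-z)f_j(z)\big)=\text{const}+\int_a^\alpha\frac{\chi(x)\,dx}{x-z}+\int_\alpha^\beta\frac{\chi(x)\,dx}{x-z},\qquad0\le\chi\le1.$$

The first integral is nonnegative at $0$ and nonpositive on $(\alpha,\beta]$. The second is analytic off $J$ and has bounded imaginary part. As a function of $\zeta$ it therefore lies in the Hardy space $H^2$, so its value at $z=0$ is the $\omega_0$-mean of its real part. It follows that

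$$\log(\beta f_j(0))\ge\int_J\log|(\beta-x)f_j(x)|\,d\omega_0.$$

By (4.3), $\int\log(\beta-x)\,d\omega_0=\log\beta-g(0)$. This proves (4.9).

Summing (4.9) over $j<k$, and using (4.8) and (4.3), we obtain

$$\log\Phi_{0,k}(0)\ge-kg(0)+\lfloor mk\rfloor\big(g(1,0)-g(0)\big)+\frac12\int_J\log\frac{\mu_0'}{\mu_k'}\,d\omega_0.$$

The first two terms equal $k\log\tau_m(\beta)+O(1)$. Since $\int\mu_k'\,dx\le1$, Jensen's inequality gives

$$\int_J\log\mu_k'\,d\omega_0\le\int_J\log\omega_0'\,d\omega_0<\infty.$$

So the last term is bounded below independently of $k$. Finally, Lemma 2.1 gives $\Phi_{0,k}(0)\le\beta\|r_k\|/\|Br_0\|$, which proves (b).

(c) Apply (b) to the uniform measure on $J$. The first $k$ steps use only inner products of polynomials of degree at most $n_k$. These do not change when the measure is replaced by its Gauss rule with $n_k+1$ nodes. Take the nodes as the diagonal of $B$, and the square roots of the quadrature weights as the entries of $r_0$.

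The limit of $\Lambda_k^{1/k}$ follows from (a) and (c). On the matrices in (c), GMRES converges geometrically at a rate that depends only on $J$. So (4.5) fails, also for $\beta=\beta_m$. ■

For $m=1$ the matrices in (c) have condition number less than 4, so the instability is not caused by ill-conditioning. By (4.2) the growth factor is about $1.14$ for $\beta=10$ and $1.87$ for $\beta=15$. The test matrix in Table 6 of Vuik and Van der Vorst (1992) has real eigenvalues but is not symmetric. Theorems 4.2 and 4.4 therefore do not apply to it literally, although the observed transition between 9 and 10 agrees with them.

### 4.4. *The Variant EN3*

The scaling invariant method EN3 of Vuik and Van der Vorst (1992, Section 4.5) replaces the first formula in (1.1) by

$$\xi_j=r_j-\gamma_jB_jr_j,\qquad\gamma_j=(Br_j)^*r_j/\|Br_j\|^2.$$

We show that this removes the limit and keeps the worst-case order $\sqrt\kappa$. The proof uses a potential function, in the spirit of the analysis of conjugate gradients by Karimi and Vavasis (2017).

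THEOREM 4.5. *If $B$ is Hermitian positive definite with condition number $\kappa$, then the EN3 residual norms do not increase, and*

$$\|r_k\|\le\kappa^{1/4}(1-\kappa^{-1/2})^{k/2}\|r_0\|.$$

*Proof.* Put $V_j(y)=\|y\|^2\,y^*B_j^{-1}y$. We have

$$0<\gamma_j\le\frac{r_j^*B_jr_j}{\|B_jr_j\|^2}\le\frac{\|r_j\|^2}{r_j^*B_jr_j}.$$

Expanding the two factors of $V_j(\xi_j)$ shows that neither exceeds the corresponding factor of $V_j(r_j)$. In particular $\|r_{j+1}\|\le\|\xi_j\|\le\|r_j\|$.

Write $\xi=\xi_j\ne0$. On $X_j$ we have

$$B_{j+1}^{-1}Q_{j+1}=B_j^{-1}-\frac{\xi\xi^*}{\xi^*B_j\xi},$$

since both sides annihilate $B_j\xi$ and map $B_jy$ to $y$ for $y\in X_{j+1}$. Therefore $V_{j+1}(r_{j+1})=(1-t)(1-t')V_j(\xi)$, where

$$t=\frac{(\xi^*B_j\xi)^2}{\|B_j\xi\|^2\|\xi\|^2},\qquad t'=\frac{\|\xi\|^4}{(\xi^*B_j\xi)(\xi^*B_j^{-1}\xi)}.$$

Both numbers lie in $(0,1]$, and $tt'\ge1/\kappa$. Hence

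$$(1-t)(1-t')\le(1-\sqrt{tt'})^2\le(1-\kappa^{-1/2})^2.$$

The result follows from $\|y\|^4/\lambda_{\max}(B)\le V_j(y)\le\|y\|^4/\lambda_{\min}(B)$. ■

## 5. CONCLUSIONS

For Hermitian positive definite $AH_0$, the limit on the largest eigenvalue is 2 for Richardson iteration, and there is no limit for GMRES. We have shown that it is 9 for EN, and 5 if only every third direction is stored. Below the limit, the method follows GMRES on each system up to constant factors. Above it, the worst-case residual grows at the rate (4.1). For nonsymmetric matrices with $0\notin W(AH_0)$, Theorem 3.2 bounds the residual through a weighted approximation problem on the field of values.

Several questions remain. Our constants $C$ and $\varepsilon$ are not explicit. At $\beta=9$ we exclude both exponential growth and uniform decay, but we do not decide whether the residuals are uniformly bounded. The conditions for nonsymmetric matrices are sufficient, and we do not claim that they are necessary. Rounding errors and restarts have not been analyzed.
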